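# A SHORT PROOF THAT UNRESTARTED CONJUGATE GRADIENTS ON A QUADRATIC TERMINATE OR CONVERGE ONLY LINEARLY

Claude

*Autonomous unpublished manuscript*

The conjugate gradient method with exact line searches is applied to a strictly convex quadratic function, starting along an arbitrary descent direction. We give a short, self-contained proof of Yuan's theorem that the convergence is only linear when the method does not terminate, together with his explicit bound on the rate. The proof evaluates one inner product in two ways, at the smallest index gap where orthogonality fails. It lowers the exponent of the condition number in the bound from $2L+5/2$ to $L+3/2$, where $L+1$ is the number of initial mutually conjugate directions. The bound holds from the second iteration on, and an example shows that it can fail at the first.

KEY WORDS: Conjugate gradient, arbitrary initial direction, linear convergence.

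## 1 INTRODUCTION

Consider the minimization over $R^n$ of

$$f(x)=\tfrac12x^TAx, \tag{1}$$

where $A$ is symmetric and positive definite. Every strictly convex quadratic takes this form after a translation and the addition of a constant. Let $\lambda_1$ and $\lambda_n$ be the largest and smallest eigenvalues of $A$, and let $\kappa=\lambda_1/\lambda_n$. We write $g_k=Ax_k$ and $f_k=f(x_k)$. All norms are Euclidean.

Given $x_1$ and any $d_1$ with $g_1^Td_1<0$, the conjugate gradient method sets $x_{k+1}=x_k+\alpha_kd_k$ and $d_{k+1}=-g_{k+1}+\beta_kd_k$, where

$$\alpha_k=-\frac{g_k^Td_k}{d_k^TAd_k},\qquad \beta_k=\frac{g_{k+1}^TAd_k}{d_k^TAd_k}. \tag{2}$$

Thus, for $k\ge1$,

$$\alpha_kAd_k=g_{k+1}-g_k, \tag{3}$$

$$g_{k+1}=\beta_kd_k-d_{k+1}, \tag{4}$$

$$g_{k+1}^Td_k=0,\qquad d_{k+1}^TAd_k=0. \tag{5}$$

For $k\ge2$ these relations give $g_k^Td_k=-\|g_k\|^2$, so the step is well defined and $\alpha_k>0$ as long as $g_k\ne0$. If $g_k=0$, then $d_k=0$ and the method has terminated. In that case we continue formally with $\alpha_k=1/\lambda_1$ and $\beta_k=0$. Then (3)–(5) and $\alpha_k>0$ hold for every $k$.

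Hestenes and Stiefel [2] showed that the choice $d_1=-g_1$ leads to termination within $n$ iterations. For other choices, Crowder and Wolfe [1] gave an example of linear convergence. Powell [3] then proved that the method always either terminates or converges only linearly.

Yuan [5, Theorem 3.10] gave an explicit form of this result. Suppose that $d_1,\dots,d_{L+1}$ are non-zero and mutually conjugate, and that $d_{L+2}^TAd_1\neq0$. Suppose also that $d_k+g_k\ne0$ for all $k$, which implies $\beta_1\ne0$. His theorem states that the convergence is only linear and that

$$\|g_{k+L+2}\|\ \ge\ \frac{|\beta_1g_{L+3}^Td_1|}{\|g_2\|^2\,\kappa^{2L+5/2}}\,\|g_k\|. \tag{6}$$

Inequality (6) is stated in [5] for all $k$, but it must be read for $k\ge2$. A counterexample for $k=1$ is given at the end of Section 3.

The proof in [5] is the only proof of (6) known to us, and it passes through about ten auxiliary results. It shows that a block of $L+1$ mutually conjugate directions persists from each iteration to the next, and then that the block never grows. From this structure it derives a recurrence for $g_{k+L+2}^Td_k$.

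We do not need to establish this structure. Instead we take the smallest gap $j-i>0$, over the whole run, for which $g_j^Td_i\ne0$. Its minimality supplies all the orthogonality that the recurrence requires, and the recurrence in turn shows that the gap is $L+2$. One short lemma thus replaces Lemmas 3.1–3.4, Corollary 3.5 and Lemma 3.8 of [5]. A single chain of inequalities replaces Lemmas 3.6 and 3.7 and improves the constant. The bound of $n+1$ iterations for termination, obtained in [5] by a separate backward analysis, follows as a corollary.

Several ingredients are not new. The recurrence is a rescaled form of equation (45) of [5], and the final use of the Cauchy–Schwarz inequality is also Yuan's. Evaluating an inner product in two ways by the symmetry of $A$ is the device behind Paige's recurrence for the loss of orthogonality of Lanczos vectors (see Simon [4]). Relations of the kind in Section 2 go back to [2]. The qualitative result is Powell's, and we have not compared individual steps with his argument.

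Section 2 contains the relations that involve only neighbouring iterations. Section 3 proves the theorem.

## 2 LOCAL ANALYSIS

The following familiar relations do not require $d_1=-g_1$.

**Lemma 2.1.** *For every $k\ge2$,*

$$g_{k+1}^Td_{k-1}=0, \tag{7}$$

$$\alpha_kd_k^TAd_k=\|g_k\|^2,\qquad \|g_{k+1}\|^2=\beta_k\|g_k\|^2, \tag{8}$$

$$\lambda_n\le\alpha_k^{-1}\le\lambda_1,\qquad \|d_k\|\le\sqrt\kappa\,\|g_k\|. \tag{9}$$

*Proof.* We may assume that $g_k\ne0$. By (5), the vector $g_{k+1}=g_k+\alpha_kAd_k$ is orthogonal to $d_{k-1}$, which is (7). It is also orthogonal to $d_k$, and hence to $g_k=\beta_{k-1}d_{k-1}-d_k$. Multiplying (3) by $d_k^T$ and by $g_{k+1}^T$ therefore gives

$$\alpha_kd_k^TAd_k=\|g_k\|^2,\qquad \alpha_kg_{k+1}^TAd_k=\|g_{k+1}\|^2 .$$

These equations and (2) prove (8).

The vector $d_k+g_k=\beta_{k-1}d_{k-1}$ is orthogonal to $g_k$ and conjugate to $d_k$. Pythagoras' theorem, in the Euclidean inner product and in that of $A$, gives the second and fourth inequalities in

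$$\lambda_n\|g_k\|^2\le\lambda_n\|d_k\|^2\le d_k^TAd_k\le g_k^TAg_k\le\lambda_1\|g_k\|^2 .$$

The middle term is $\alpha_k^{-1}\|g_k\|^2$, so this chain contains both parts of (9). ∎

## 3 GLOBAL ANALYSIS

By (8), iteration $k\geq2$ multiplies $\|g_k\|^2$ by $\beta_k$. The next lemma finds a second quantity that is multiplied by the same factor.

**Lemma 3.1.** *Suppose that $g_j^Td_i\ne0$ for some $j>i\ge1$, and let $r$ be the smallest value of $j-i$ over all such pairs. Then the numbers*

$$t_k=\frac{g_{k+r}^Td_k}{\alpha_{k+1}\cdots\alpha_{k+r-1}}\qquad(k\ge1)$$

*satisfy $t_k=\beta_{k-1}t_{k-1}$ for all $k\ge2$. In particular, $g_{r+1}^Td_1\neq0$.*

*Proof.* By (5) and (7), $r\ge3$. Fix $k\ge2$ and put $j=k+r-1$. The minimality of $r$ gives

$$g_j^Td_k=g_j^Td_{k+1}=g_{j-1}^Td_k=0,$$

and hence $d_{j-1}^TAd_k=0$ by (3). Using (3) and (4), we evaluate $g_j^TAd_k$ by expanding first $Ad_k$ and then $g_j$:

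$$\alpha_k\,g_j^TAd_k=g_j^T(g_{k+1}-g_k)=-\beta_{k-1}\,g_j^Td_{k-1},$$

$$\alpha_j\,g_j^TAd_k=-\alpha_j\,d_j^TAd_k=-g_{j+1}^Td_k .$$

Divide the first line by $\alpha_k\cdots\alpha_{j-1}$ and the second by $\alpha_{k+1}\cdots\alpha_j$. The left sides become equal, and the right sides become $-\beta_{k-1}t_{k-1}$ and $-t_k$. This proves the recurrence. Some $t_k$ is non-zero by the choice of $r$, so $t_1\ne0$. ∎

We can now prove the main result. Its hypotheses are implied by Yuan's, and (10) implies (6) because $\kappa\ge1$.

**Theorem 3.2.** *Suppose that $d_j^TAd_1=0$ for $2\le j\le L+1$ and that $d_{L+2}^TAd_1\ne0$, where $L\geq1$. Then $g_{L+3}^Td_1\ne0$, and for all $k\ge2$,*

$$\|g_{k+L+2}\|\ge C\|g_k\|,\qquad\text{where}\quad C=\frac{|\beta_1g_{L+3}^Td_1|}{\|g_2\|^2\,\kappa^{L+3/2}}, \tag{10}$$

$$\frac{C^2}{\kappa}\,f_k\ \le\ f_{k+1}\ \le\ \Bigl(1-\frac1\kappa\Bigr)f_k. \tag{11}$$

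*If also $\beta_1\ne0$, then $C>0$, so the method does not terminate and its convergence is only linear.*

*Proof.* Note that $g_2\neq0$, since $d_{L+2}\neq0$. By (3) and (5),

$$g_j^Td_1=\sum_{i=2}^{j-1}\alpha_i\,d_i^TAd_1 .$$

This vanishes for $2\le j\le L+2$ but not for $j=L+3$. Hence Lemma 3.1 applies with $r\le L+2$, and its last assertion forces $r=L+2$.

By Lemma 3.1 and (8), the sequences $t_k$ and $\|g_k\|^2$ obey the same recurrence from $k=2$ on. Since $t_2=\beta_1t_1$, we have

$$t_k=\frac{\beta_1t_1}{\|g_2\|^2}\,\|g_k\|^2\qquad(k\ge2). \tag{12}$$

From (9) and the Cauchy–Schwarz inequality,

$$|t_1|\ge\lambda_n^{L+1}\,|g_{L+3}^Td_1|,\qquad |t_k|\le\lambda_1^{L+1}\sqrt\kappa\,\|g_{k+L+2}\|\,\|g_k\| .$$

Inserting these bounds in (12) gives (10), which is trivial if $g_k=0$.

It remains to pass to function values, for which $2\lambda_nf_k\le\|g_k\|^2\le2\lambda_1f_k$. By (5), (8) and (9),

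$$f_k-f_{k+1}=\tfrac12\alpha_k^2\,d_k^TAd_k=\tfrac12\alpha_k\|g_k\|^2\ge f_k/\kappa .$$

In particular the function values do not increase, so (10) gives

$$f_{k+1}\ge f_{k+L+2}\ge \frac{C^2\|g_k\|^2}{2\lambda_1}\ge \frac{C^2}{\kappa}f_k .$$

This proves (11). The last assertion follows from (11) and $f_2>0$. ∎

The alternative for an arbitrary run is now immediate.

**Corollary 3.3.** *For any $x_1$ and $d_1$ with $g_1^Td_1<0$, either the method terminates within $n+1$ iterations, or it never terminates and its convergence is only linear.*

*Proof.* Suppose that $g_{n+2}\ne0$. The $n+1$ non-zero vectors $d_2,\dots,d_{n+2}$ cannot be mutually conjugate, so $d_j^TAd_i\ne0$ for some $2\le i<j\le n+2$. Fix such an $i$ and take the least such $j$. By (8), $\beta_i>0$. Theorem 3.2 therefore applies, with a positive constant, to the run that starts from $x_i$ along $d_i$. ∎

The restriction $k\ge2$ cannot be removed from (6) or (10). For $s>0$, take

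$$A=\operatorname{diag}(1,2,3),\qquad d_1=(1,-1,0)^T,\qquad g_1=(1-s,\,1+2s,\,1)^T .$$

Then $g_1^Td_1=-3s<0$, and the method gives

$$\alpha_1=s,\qquad g_2=(1,1,1)^T,\qquad \beta_1=-\tfrac13,\qquad g_3=\tfrac5{17}(1,1,-2)^T,\qquad d_3^TAd_1=\tfrac5{17}.$$

So $L=1$, the method does not terminate, and all the hypotheses of [5] hold. Both $\|g_4\|$ and the positive constant in (6) are independent of $s$, whereas $\|g_1\|\to\infty$ as $s\to\infty$. Thus (6) fails at $k=1$ for large $s$.

Yuan remarked that his bound might admit improvement, and (10) improves it by the factor $\kappa^{L+1}$. We do not claim that the new exponent is optimal.
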